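# Break Tests for Autoregressions with Proportionally Many Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the null limit of the least squares Wald process for a break at an unknown date when an AR($p$) is fitted to $T$ observations from an AR($\infty$) and $p/T\to\kappa\in[0,\kappa_0]$. Existing theory for this process requires $p=o(T^{1/2})$. The limit is Gaussian and depends only on $\kappa$ and the kurtosis of the errors, so valid critical values can be simulated from white noise. The conventional centering is correct if and only if $p=o(T^{2/3})$. With Gaussian errors, the conventional covariance kernel is correct if and only if $p=o(T)$, and in that case the recentered exponential test attains the weighted average power envelope. The proofs rest on a new frequency-domain bound for the inverse of a sample autocovariance matrix that obeys no law of large numbers.

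## 1. Introduction

This paper develops a distribution theory for least squares break tests in autoregressions whose order may be a fixed fraction of the sample size. The regression is neither penalized nor sparse, and all of its coefficients are tested.

The theory of long autoregressions begins with Berk (1974), who assumed $p^3=o(T)$; see also Gonçalves and Kilian (2007). Gupta and Seo (2023, 2025) carry the break tests of Andrews (1993) and Andrews and Ploberger (1994) to growing dimension. They require the sample second moment matrix to lie within $o(p^{-1/2})$ of its limit in operator norm, which in an autoregression forces $p^2=o(T)$. Their optimality theorem is stated for errors independent of the whole regressor sequence, and so does not cover lagged dependent variables.

With exogenous regressors, tests of proportionally many restrictions are well understood (Calhoun, 2011; Anatolyev, 2012; Anatolyev and Sølvsten, 2023). Li (2026) treats breaks with proportionally many responses and a fixed number of predictors. Mikusheva and Sølvsten (2025) show that feedback can make least squares inconsistent when regressors are many, and correct it for a single contrast under short-lived feedback. In our problem every error re-enters the design for $p$ periods, and $T+p$ random variables determine all $Tp$ entries. For such patterned matrices, limiting spectra and fluctuations of traces are known (Bryc, Dembo and Jiang, 2006; Chatterjee, 2009; Basak, Bose and Sen, 2014). Those results do not control an unregularized inverse on the scale needed for a test.

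Our main result is a functional central limit theorem (FCLT) for the Wald process when $p/T\to\kappa$. It reveals two transitions. At $p\asymp T^{2/3}$ the process acquires a downward bias, beyond which conventional tests have limiting size zero. This exponent also arises with independent data (Portnoy, 1988; He et al., 2021), but here the cause is feedback: with exogenous regressors and Gaussian errors the statistic has no such bias. At $p\asymp T$ the covariance kernel changes too, and not by a scalar factor.

The main technical step is to show that the inverse sample autocovariance matrix does not concentrate a vector on a few frequencies. We use the Cauchy form of matrices with low displacement rank (Gohberg, Kailath and Olshevsky, 1995). Frequencies at which the matrix is nearly singular are handled with a random minimal radius, an idea from stochastic homogenization (Armstrong and Smart, 2016; Gloria, Neukamm and Otto, 2020). Denisov and Rush (2017) give related $L^q$ bounds for deterministic Toeplitz systems. Normality then follows from the second-order Poincaré inequality of Chatterjee (2009).

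The theory has two limitations. The constant $\kappa_0$ is positive, but the proof does not give it a useful numerical value. The errors are i.i.d., symmetric and light-tailed, so the conditional heteroskedasticity allowed by Gupta and Seo is not covered.

Section 2 states the limit theory and the optimality result. Section 3 constructs pivotal tests, and Section 4 determines when the sequential limit is correct. Proofs are in the appendices.

## 2. Optimal Testing

Let $x_t=(y_{t-1},\dots,y_{t-p})'$ and consider
$$
y_t=\sum_{j\ge1}\gamma_jy_{t-j}+(T\sqrt p)^{-1/2}\psi_t\,x_t'b+\sigma\nu_t,\qquad t=1,\dots,T,\tag{2.1}
$$
where $\psi_t=\psi-1\{t\le T\psi\}$ and $\psi\in\Psi=[c_1,c_2]\subset(0,1)$. Up to date $0$ the process is stationary with $b=0$. We observe $y_{1-p},\dots,y_T$ and test $H_0:b=0$.

Power is averaged with the weights that Gupta and Seo (2025) place on the first $p$ coefficients. Thus $\psi$ has a distribution $J$, and given $\psi$,
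$$
b\sim N\big(0,\ \mathfrak c\,\sigma^2\{\psi(1-\psi)E_0x_tx_t'\}^{-1}\big),\qquad \mathfrak c>0,
$$
where $E_0$ is expectation under $H_0$.

### 2.1. The Wald Process with Proportionally Many Lags

Let $SSR_0$, $SSR_1$ and $SSR_2$ be the residual sums of squares from regressing $y_t$ on $x_t$ over the full sample, over $t\le T\psi$ and over $t>T\psi$. The Wald process is
$$
W_T(\psi)=(T-2p)\,\frac{SSR_0-SSR_1-SSR_2}{SSR_1+SSR_2}.
$$

**Assumption 1.** $\nu_t=f(g_t)$, where the $g_t$ are i.i.d. standard normal, $f$ is odd, $C_0^{-1}\le f'\le C_0$, $|f''|\le C_0$ and $E\nu_t^2=1$. The function $f$ may vary with $T$, provided $E\nu_t^4\to\mu_4$.

**Assumption 2.** $\gamma(z)=1-\sum_j\gamma_jz^j$ has no zero in $|z|\le1$, and $\sum_jj^k|\gamma_j|<\infty$ for every $k$.

**Assumption 3.** $T^{1/4}\le p\le\kappa_0T$ and $p/T\to\kappa$, where $\kappa_0>0$ is a sufficiently small constant depending only on $\Psi$ and $C_0$.

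Assumption 2 covers all causal and invertible ARMA processes. The lower bound on $p$ excludes only orders within the classical range.

Throughout, $C$ is a generic constant, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. We write $A\lesssim B$ if every moment of $|A|/B$ is asymptotically bounded. If such a bound involves arbitrary vectors, one random factor serves for all of them, so the vectors may depend on the data. A sequence $v$ is identified with $v(\theta)=\sum_jv_je^{ij\theta}$, and $\|v\|_q$ is its norm in $L^q(d\theta/2\pi)$.

**Theorem 2.1.** *Let $\nu_t=f_t(g_t)$ with each $f_t$ as in Assumption 1. Put $z_t=(\nu_{t-1},\dots,\nu_{t-p})'$ and $G=n^{-1}\sum_{t=1}^nz_tz_t'$. There is $\beta_0>0$ such that, if $p\to\infty$ and $p/n\le\beta_0$:*

*(i) $\|G^{-1}\|\lesssim\exp(16\sqrt{\log p})$;*

*(ii) for fixed $2\le s<q\le300$, and all $v\in\mathbb C^p$ and $\operatorname{Re}\tau\ge0$, $\ \|(G+\tau I)^{-1}v\|_s\lesssim\|v\|_q$.*

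Part (ii) loses no factor that grows with $p$, and it takes the place of the law of large numbers for $G$. Any finite number could replace 300, with a different $\beta_0$.

Let $m_T(\psi)$ be the median of $W_T(\psi)$ when $y_t$ is Gaussian white noise. It involves no unknown parameter. Define
$$
Z_T(\psi)=\{W_T(\psi)-m_T(\psi)\}/\sqrt{2p},
$$
and let $\Rightarrow$ denote weak convergence in $\ell^\infty(\Psi)$.

**Theorem 2.2.** *Under Assumptions 1–3 and $H_0$, $Z_T\Rightarrow\mathcal Z_\kappa$, a centered Gaussian process with continuous paths whose law depends only on $\kappa$ and $\mu_4$. Its covariance kernel is within $C\sqrt\kappa$ of*
$$
\mathcal K(\psi_1,\psi_2)=\frac{\psi_1(1-\psi_2)}{\psi_2(1-\psi_1)},\qquad\psi_1\le\psi_2 .
$$

Thus $\mathcal Z_0$ is the process $\mathcal Z$ of Gupta and Seo (2025). To describe the leading departures from it, put $h(\psi)=\{\psi(1-\psi)\}^{-1}-1\ge3$.

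**Theorem 2.3.** *Under Assumption 3, uniformly in $\psi$,*
$$
m_T(\psi)=p-\frac{p^2}{2T}\Big\{h(\psi)+O\big(\sqrt{p/T}\big)\Big\}+o(\sqrt p).
$$
*If $\mu_4=3$, then $\operatorname{var}\mathcal Z_\kappa(\psi)=1-\kappa\{h(\psi)-1\}+O(\kappa^{3/2})$.*

The variance departs from one even for i.i.d. Gaussian errors. Because it varies with $\psi$, a scalar correction such as the high-order long-run variance of Gupta and Seo cannot capture it. With exogenous regressors and Gaussian errors, $W_T(\psi)/p$ is $F_{p,T-2p}$, and the corresponding variance is $1+\kappa+O(\kappa^2)$. The usual correction for many regressors therefore has the wrong sign here.

### 2.2. Asymptotic Optimality

Define
$$
ExpZ_T(\mathfrak c)=\frac{\sqrt2}{\mathfrak c}\log\int\exp\{\mathfrak cZ_T(\psi)/\sqrt2\}\,dJ(\psi),\qquad
\Lambda=\int\exp\{\mathfrak c\mathcal Z_0(\psi)/\sqrt2-\mathfrak c^2/4\}\,dJ(\psi).
$$
Let $k_\alpha$ be the $1-\alpha$ quantile of $\Lambda$, and let $LR_T$ be the likelihood ratio of the weighted alternative to the null.

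**Theorem 2.4.** *Let Assumptions 1–3 hold with Gaussian errors and $p=o(T)$. Under both the null and the weighted alternative,*
$$
\log LR_T=\mathfrak c\,ExpZ_T(\mathfrak c)/\sqrt2-\mathfrak c^2/4+o_p(1).
$$
*No test of asymptotic level $\alpha$ has limiting weighted average power above $E[\Lambda1\{\Lambda>k_\alpha\}]$, even if it knows $\gamma$, $\sigma$ and the infinite past. The level $\alpha$ test based on $ExpZ_T(\mathfrak c)$ attains this bound.*

## 3. A Class of Pivotal Tests

Extend the class by $ExpZ_T(0)=\int Z_T\,dJ$ and $ExpZ_T(\infty)=\sup_\Psi Z_T$. Let $c_T^*$ be the $1-\alpha$ quantile of the statistic when $y_t$ is i.i.d. from a reference law, with the same $T$ and $p$.

**Theorem 3.1.** *Let Assumptions 1–3 and $H_0$ hold, and let $\mathfrak c\in[0,\infty]$. Suppose that the reference laws satisfy Assumption 1, and that either $\kappa=0$ or their fourth moments tend to $\mu_4$. Then $P\{ExpZ_T(\mathfrak c)>c_T^*\}\to\alpha$.*

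Gaussian white noise is thus a valid reference whenever $p=o(T)$. For proportional $p$ only the kurtosis has to be matched. By a subsequence argument, it may be estimated by any consistent estimator. The dynamics need not be estimated.

## 4. Sequential Limit

If first $T\to\infty$ and then $p\to\infty$, the process $(W_T-p)/\sqrt{2p}$ tends to $\mathcal Z_0$ (Andrews, 1993; Gupta and Seo, 2025). The next result gives the exact range of this approximation.

**Proposition 4.1.** *Let Assumptions 1–3 and $H_0$ hold, with $p^{3/2}/T\to\vartheta$. If $\vartheta<\infty$, then*
$$
(W_T-p)/\sqrt{2p}\Rightarrow\mathcal Z_0-\vartheta h/\sqrt8 .
$$
*If $\vartheta=\infty$, its supremum tends to $-\infty$ in probability. Hence the supremum, average and exponential tests calibrated by the sequential limit have limiting size $\alpha$ if and only if $p=o(T^{2/3})$.*

A bootstrap that holds the regressors fixed and draws Gaussian errors reproduces the $F$ law, so it cannot remove this bias.

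## 5. Conclusion

Least squares break tests remain asymptotically pivotal, up to the error kurtosis, with proportionally many lags. After recentering, the exponential test is optimal under Gaussian errors up to $p=o(T)$. It remains open whether the FCLT extends to every $\kappa$ at which the statistic is defined, and to conditionally heteroskedastic errors. The optimal test for $\kappa>0$ is also not determined here.

## Appendix A. Proof of Theorem 2.1

Fix a window of $n$ consecutive dates, relabelled $1,\dots,n$, and put $\beta=p/n$. Let $X_+=(\nu_{t-j})_{1\le t\le n,\,0\le j\le p}$ and let $X$ be its last $p$ columns. Set $G_+=X_+'X_+/n$ and $\Delta=G-I$. The entries $\Delta_{jk}$ with a zero index are those of $G_+-I$. Coordinate vectors are written $\iota_j$.

For $k\in\mathbb Z_p$ let $\theta_k=2\pi k/p$ and $\tilde v_k=v(\theta_k)/\sqrt p$. Write $\tilde G$ for $G$ in these unitary coordinates. Distances on $\mathbb Z_p$ and on the circle are cyclic, and $B(k,R)$ is a closed ball in $\mathbb Z_p$. Put $H_k=\{p(e^{i\theta_k}-1)\}^{-1}$ for $k\ne0$. We use two groups of standard facts.

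**(F1)** For $1<q<\infty$, the following hold uniformly in $p$ (see Zygmund, 1959). Restricting a sequence to an interval is bounded in $\|\cdot\|_q$. On $\mathbb C^p$, $\|v\|_q^q$ is comparable to $p^{-1}\sum_k|v(\theta_k)|^q$. The maximal function $\mathcal M$ and the maximal truncated convolution $H^*$ with kernel $H$ are bounded on $\ell^q(\mathbb Z_p)$. A sequence of length $L$ has $\|v\|_\infty\le CL^{1/q}\|v\|_q$. With Hölder's inequality, the first fact gives $\|X_+v\|_s\lesssim\sqrt n\|v\|_q$ for $2\le s<q$, and likewise for $X'$.

**(F2)** Lipschitz functions of $\nu$ have Gaussian concentration. The Poincaré inequality $E|F-EF|^s\le C_sE|\nabla F|^s$ holds. A centered quadratic form in $\nu$ has $L^s$ norm at most $Cs$ times the Frobenius norm of its matrix.

*Proof of (i).* Use the notation of Lemma C.2 and take $d_0\le d\le p$. With probability at least $1-pe^{-d^2}$, inequality (C.2) holds for every $k$. Square it and sum over $k$. Lemma C.2(a), together with $\sum S_k^2\le C\sum s_k^2$ and $|v|^2\le\sum s_k^2$, gives $\|G^{-1}\|\le e^{11d}$.

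For the extreme tail, let $x\le e^{-5p}$. Apply (C.3) with $b=1$ on an $x^2$-net of the unit sphere in $\mathbb R^p$. This yields
$$
P(\|G^{-1}\|>x^{-2})\le(3/x^2)^p(C2^px)^n+P(\|G\|>x^{-2})\le x^{n/2}+2e^{-1/(Cpx^2)} .
$$
The two tail bounds prove (i).

*Proof of (ii).* Good balls are defined in Lemma C.3. Let $\rho^0_k$ be the least positive integer such that $B(k,R)$ is good for all integers $R\in[\rho_k^0,p]$. Put
$$
\rho_k=\max_l\{\rho_l^0-|k-l|/100\}.
$$
Then $\rho$ is $1/100$-Lipschitz, and $\rho_k\lesssim1$ by Lemma C.3. The event $\max\rho_k>p/100$ has probability smaller than any power of $p$, and on it the crude bound $\sqrt p\|G^{-1}\|$ suffices. We work on its complement.

Let $(G+\tau I)w=v$. With $\eta,\xi^i,\zeta^i$ from Lemma C.1, define
$$
N(k)=\rho_k^{-1}\sum_{l\in B(k,\rho_k)}\eta_l|\tilde w_l|,\qquad
\mathcal T_i(k)=\sum_{|l-k|>4\rho_k}H_{k-l}\zeta_l^i\tilde w_l .
$$
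If $|j-l|\le\rho_l/2$, then $l\in B(j,\rho_j)$ and $\rho_j\le2\rho_l$. Hence, for any function $\Theta\ge0$,
$$
\sum_l\eta_l|\tilde w_l|\min_{B(l,\rho_l/2)}\Theta\le C\sum_jN(j)\Theta(j).\tag{A.1}
$$
Taking $\Theta$ to be an indicator shows that the average of $\eta|\tilde w|$ over $B(k,R)$ is at most $C\mathcal MN(k)$ whenever $R\ge\rho_k$.

Next, the set $\{k:|k-l|>4\rho_k\}$ lies between $\{|k-l|>5\rho_l\}$ and $\{|k-l|>3\rho_l\}$. So for any sequence $\phi$ and any $j\in B(l,\rho_l/2)$,
$$
\Big|\sum_{k:|k-l|>4\rho_k}H_{k-l}\phi_k\Big|\le C(H^*\phi+\mathcal M\phi)(j).
$$
Fix $q'\in(s,q)$. Duality, (A.1) and (F1) give $\|\mathcal T_i\|_{\ell^{q'}}\le C\|N\|_{\ell^{q'}}$.

Now fix $k$ and put $R=\rho_k$. Let $\chi$ be a $1/R$-Lipschitz cutoff equal to one on $B(k,R)$ and zero outside $B(k,2R)$. Then
$$
(\tilde G+\tau I)\chi\tilde w=\chi\tilde v+[\tilde G,\chi]\tilde w .
$$
For $j\in B(k,2R)$ we have $|H_{j-l}(\chi_l-\chi_j)|\le C/R$. If moreover $|l-k|>4R$, then $|H_{j-l}-H_{k-l}|\le CR/|k-l|^2$. By (C.1), therefore,
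$$
|([\tilde G,\chi]\tilde w)_j|\le C\sqrt\beta\,\eta_j\Big\{\mathcal MN(k)+\sum_i|\mathcal T_i(k)|\Big\}.
$$
Take the real part of the inner product of the equation with $\chi\tilde w$. Since $B(k,\lceil2R\rceil)$ is good, the left side is at least $(\sum_j\eta_j|\chi_j\tilde w_j|)^2/(CR)$. Dividing by $\sum_j\eta_j|\chi_j\tilde w_j|$ gives
$$
N(k)\le C\max_{B(k,2\rho_k)}|\tilde v|+C\sqrt\beta\Big\{\mathcal MN(k)+\sum_i|\mathcal T_i(k)|\Big\}.
$$
These constants are nonrandom and uniform in $q'\in[2,300]$. For small $\beta_0$ the last term can be absorbed in $\ell^{q'}$, leaving
$$
\sum_kN(k)^{q'}\le C\sum_l\rho_l|\tilde v_l|^{q'}.
$$
Finally, $|\tilde w_k|\le\rho_kN(k)$, and $p^{-1}\sum_k\rho_k^j\lesssim1$ for every $j$. Two applications of Hölder's inequality and (F1) prove (ii). ∎

## Appendix B. Proofs of Remaining Results

All windows now have length proportional to $T$. Let $r=X'X_+\iota_0/n$. The regression of $\nu_t$ on $z_t$ has coefficients, residuals and explained sum of squares
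$$
u=G^{-1}r,\qquad e=X_+a\ \text{ with }a=\iota_0-u,\qquad Q=nr'G^{-1}r.
$$
By (F2) and Theorem 2.1, $\|r\|_q+\|u\|_q\lesssim\sqrt\beta$ for $q<300$.

Write $(v\star w)_t=\sum_jv_{t+j}w_j$. With $v$ and $w$ held fixed in the differentiation,
$$
|\nabla(v'G_+w)|=n^{-1}|(X_+v)\star w+(X_+w)\star v|\lesssim n^{-1/2}\|v\|_5\|w\|_5.\tag{B.1}
$$
Poincaré inequalities and integration by parts apply to the rational functions below. To see this, replace $G$ by $G+\tau I$ and let $\tau\downarrow0$, with domination from Theorem 2.1(i).

For $\operatorname{Re}(1/z)\ge1$ put $Q^z=nr'(I+z\Delta)^{-1}r$ and $U_k=nr'\Delta^kr$. Then $Q^1=Q$, and
$$
R_K^z:=Q^z-\sum_{k<K}(-z)^kU_k=(-z)^Knr'\Delta^K(I+z\Delta)^{-1}r .
$$
With $\tau=1/z-1$ we have $(I+z\Delta)^{-1}=I-\Delta(G+\tau I)^{-1}$, so this matrix also obeys Theorem 2.1(ii). The gradient of $R_K^z$ is a sum of $K+3$ terms of the form (B.1). Apply Lemma C.1 to each factor $\Delta$, spacing the exponents between 5 and 10 by steps of order $1/K$. This gives
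$$
p^{-1}E|R_K^z|+p^{-1/2}\operatorname{sd}(R_K^z)\le C(CK|z|\sqrt\beta)^K.\tag{B.2}
$$
The same bound, with $z=1$, holds for $U_K$.

### Proof of Theorem 2.2

Take $\sigma=1$. Steps 1–4 treat the case $y=\nu$.

*Step 1: moments.* Let $Q$ and $\bar Q$ belong to windows of lengths $n$ and $\bar n$ with $m$ common dates. By (B.2) and Lemma C.4(b),
$$
EQ=p\{1+O(\sqrt\beta)\},\qquad\operatorname{cov}(Q,\bar Q)=2p\{m^2/(n\bar n)+O(\sqrt\beta)\}.\tag{B.3}
$$
This identifies the limits when $\kappa=0$.

Let $\kappa>0$. The functions $z\mapsto\operatorname{cov}(Q^z,\bar Q^z)/p$, taken without complex conjugation, are analytic and uniformly bounded. They are equicontinuous up to $z=1$, because $|\nabla\partial_zQ^z|\lesssim\sqrt p$. By (B.2) they have expansions in powers of $z$ with remainder at most $C(CK|z|)^K$. By Lemma C.4(a), the coefficients converge to limits determined by $\kappa$, $\mu_4$ and the windows.

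Two subsequential limits therefore differ by at most $C(CK|z|)^K$ for every $K$, and so by at most $Ce^{-1/(C|z|)}$. An analytic function of $1/z$ with this decay throughout a half-plane vanishes, by the Phragmén–Lindelöf principle. Hence $\operatorname{cov}(Q,\bar Q)/p$ converges, and its limit involves $f$ only through $\mu_4$. The same argument applies to $EQ/p$ and $\operatorname{cov}(Q,\sum\nu_t^2)/p$.

*Step 2: normality.* Put $\Gamma=(X'X)^{-1}$, $X^\dagger=\Gamma X'$ and $M=I-XX^\dagger$. For a direction $\delta$, let $X_\delta$ be the matrix $X$ built from $\delta$, and let $a_\delta$ be the convolution $a*\delta$ restricted to the window. Differentiating $X'e=0$ gives
$$
du=X^\dagger a_\delta+\Gamma X_\delta'e,\qquad de=Ma_\delta-X^{\dagger\prime}X_\delta'e,\qquad\nabla Q=2(Xu+e\star u).\tag{B.4}
$$
In particular $|\nabla Q|\lesssim\sqrt p$. By (F1), $\|a\|_\infty+n^{-1/2}\|e\|_\infty\lesssim n^{1/200}$. Differentiating $d|e|^2=2e'a_\delta$ once more shows that
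$$
\|\nabla^2Q\|\le C(\|a\|_\infty^2+\|\Gamma\|\|e\|_\infty^2)\lesssim n^{1/50}.
$$
Each $\partial_tQ$ is odd in $\nu$ and so has mean zero. By (F2), $\max_t|\partial_tQ|\lesssim n^{1/40}$.

Theorem 2.2 of Chatterjee (2009) bounds the total variation distance from $F(\nu)$ to the normal law with the same mean and variance by
$$
C(\operatorname{var}F)^{-1}\{E|\nabla F|^4\}^{1/4}\{E(\|\nabla^2F\|+\max_t|\partial_tF|)^4\}^{1/4}.
$$
As $n^{1/40}=o(\sqrt p)$, any finite collection of the variables $(Q-EQ)/\sqrt p$ is asymptotically normal, jointly with $T^{-1/2}\sum(\nu_t^2-1)$.

*Step 3: tightness.* For any date $t$, the variable $z_t'u$ is odd in $\nu$. By (B.1) its gradient is
$$
\lesssim|u|+n^{-1/2}\|G^{-1}z_t\|_5\|a\|_5\lesssim\sqrt\beta .
$$
Hence $z_t'u\lesssim\sqrt\beta$.

Enlarge the window by an adjacent block of $\ell$ dates, with errors $\nu_o$ and lag matrix $X_o$. Then $\|X_ou\|_2\lesssim\sqrt{p\ell/n}$ and $\|X_ou\|_{10}\lesssim\sqrt p$. Interpolation gives $\|X_ou\|_7\lesssim\sqrt p\,(\ell/n)^{1/20}$. Also $\|\nu_o\|_7\lesssim\sqrt\ell$ and $\|X_o'\nu_o\|_7\lesssim\sqrt{p\ell}$.

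Mark the enlarged window with bars. From $\bar u-u=\bar G^{-1}X_o'(\nu_o-X_ou)/\bar n$ we get $\|\bar u-u\|_5\lesssim\sqrt\beta(\ell/n)^{1/20}$. By (B.4),
$$
|\nabla\bar Q-\nabla Q|\lesssim\sqrt p\,(\ell/n)^{1/20}.
$$
Now (F2) and Kolmogorov's criterion show that $(Q-EQ)/\sqrt p$ is asymptotically equicontinuous in either endpoint of the window.

*Step 4: the Wald process.* Index the three windows as in Section 2.1, and put
$$
V=Q_1+Q_2-Q_0,\qquad \hat\sigma^2=\frac{\sum_{t=1}^T\nu_t^2-Q_1-Q_2}{T-2p},\qquad\mu_T=\frac{EV}{E\hat\sigma^2}.
$$
Then
$$
W_T-\mu_T=\{V-EV-\mu_T(\hat\sigma^2-E\hat\sigma^2)\}/\hat\sigma^2 .
$$
Adding a date $t$ raises a residual sum of squares by at most $(\nu_t-z_t'u)^2$. Hence the functions $EQ_i/T$ are asymptotically equicontinuous in $\psi$. Steps 1–3 now give $(W_T-\mu_T)/\sqrt{2p}\Rightarrow\mathcal Z_\kappa$, and (B.3) gives the claim about the kernel.

For Gaussian errors, apply this along any sequence $\psi_T$ to obtain $\sup_\Psi|m_T-\mu_T|=o(\sqrt p)$. Lemma C.5(a) extends this conclusion to every $f$.

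*Step 5: removing the dynamics.* Let $\ell=\lfloor T^{1/100}\rfloor$. The coefficients of $\gamma$ and of $1/\gamma$ beyond degree $\ell$ have absolute sum $O(T^{-20})$.

Write $SSR_p^y$ for the minimum of $|a*y|^2$ on a window, over polynomials $a$ of degree at most $p$ with $a_0=1$. Define $SSR_p^\nu$ likewise. Multiplying a minimizer by the truncation of $\gamma$ or of $1/\gamma$ gives
$$
SSR^\nu_{p+\ell}-o_p(1)\le SSR^y_p\le SSR^\nu_{p-\ell}+o_p(1)
$$
uniformly over windows. The truncation errors are negligible because both minimizers have norm $O_p(T)$, by Theorem 2.1(i) and the boundedness of $|\gamma|$ on the unit circle.

Finally, $SSR^\nu_{p-1}-SSR^\nu_p=u_p^2/\Gamma_{pp}\le nG_{pp}u_p^2$. Apply Lemma C.5(b) at each of the $2\ell$ orders, and take a union bound over windows. The two sides of the sandwich then differ by $o_p(\sqrt p)$. ∎

### Proof of Theorem 2.3

We may take Gaussian errors. By (B.2) with $K=3$ and Lemma C.4(c), the following hold up to $O(p\beta^{3/2}+1)$:
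$$
EQ=p-\frac{p^2}{2n},\qquad
\operatorname{cov}(Q,\bar Q)=\frac{2pm^2}{n\bar n}+p^2\Big\{\frac{6m}{n\bar n}-\frac{6m^2(n+\bar n)-4m^3}{(n\bar n)^2}\Big\}.
$$
The first formula gives $E\hat\sigma^2=1+O(\beta^2+1/T)$ and the expansion of $\mu_T$, hence that of $m_T$.

The second formula is zero for disjoint windows. For nested windows with $n\le\bar n$ it equals $2p(n/\bar n)(1-p/\bar n)$. Therefore $\operatorname{var}V/(2p)\to1-\kappa h+O(\kappa^{3/2})$. Also $\operatorname{var}(\mu_T\hat\sigma^2)/(2p)\to\kappa+O(\kappa^{3/2})$.

It remains to bound the cross term. Since $V$ is homogeneous of degree two, $\operatorname{cov}(V,\sum_{t=1-p}^T\nu_t^2)=2EV$. The $p$ presample terms contribute $O(p\sqrt\beta)$, as is seen on replacing each $Q$ by $U_0$. By (B.3), $\operatorname{cov}(V,Q_1+Q_2)=2p\{1+O(\sqrt\beta)\}$. The leading terms cancel, so $\operatorname{cov}(V,\mu_T\hat\sigma^2)=O(p\beta^{3/2})$. ∎

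### Proofs of Theorem 3.1 and Proposition 4.1

For small $\kappa_0$ the kernel of $\mathcal Z_\kappa$ is bounded below by a positive constant. Regress $\mathcal Z_\kappa$ on $\mathcal Z_\kappa(c_1)$ and condition on the residual process. Each test functional is then a strictly increasing function of $\mathcal Z_\kappa(c_1)$ onto $\mathbb R$. Its distribution function is therefore continuous and strictly increasing.

Theorem 3.1 follows by applying Theorem 2.2 to the data and to the reference noise. Proposition 4.1 follows from Theorems 2.2 and 2.3. ∎

### Proof of Theorem 2.4

Work under the null and fix $\psi$. Put
$$
w_t=\psi_t\{T\psi(1-\psi)E_0x_tx_t'\}^{-1/2}x_t,\qquad S=\sum_tw_t\nu_t,\qquad D=\sum_tw_tw_t'-I,
$$
and $\lambda=\mathfrak c/\sqrt p$. Integrating over $b$ gives
$$
2\log LR_T(\psi)=\lambda S'\{(1+\lambda)I+\lambda D\}^{-1}S-\log\det\{(1+\lambda)I+\lambda D\}.
$$

Let $S^\circ$ and $D^\circ$ be the same objects built from $p+\ell$ lags of $\nu$, with $\ell$ as in Step 5. Truncate $1/\gamma$ at degree $\ell$. Up to negligible errors, $S=OS^\circ$ and $D=OD^\circ O'$ for a nonrandom matrix $O$ with $OO'=I_p$. The discarded subspace is nonrandom and has dimension $\ell$, so the part of $S^\circ$ in it has squared norm $O_p(\ell)$. Also $\|D^\circ\|=O_p(\log T)$.

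Up to rounding, $S^\circ$ and $D^\circ$ are linear combinations of $\sqrt T\,r$ and of $\Delta$ for the two regimes. Second moment calculations and Lemma C.1 give
$$
\operatorname{tr}D=o_p(\sqrt p),\qquad\operatorname{tr}D^2=o_p(p),\qquad|DS|^2=o_p(p).
$$
Moreover, $|S|^2$ is within $o_p(\sqrt p)$ of $V$ with each $Q$ replaced by $U_0$. Thus (B.2) gives $|S|^2=p+\sqrt{2p}\,Z_T(\psi)+o_p(\sqrt p)$. Expanding around $D=0$ yields
$$
\log LR_T(\psi)=\mathfrak cZ_T(\psi)/\sqrt2-\mathfrak c^2/4+o_p(1).
$$

Both $LR_T(\psi)$ and its weak limit have mean one, so the sequence is uniformly integrable. Since $\sup_\Psi|Z_T|=O_p(1)$, dominated convergence allows integration against $J$. This proves the expansion under the null and shows that $LR_T$ converges in law to $\Lambda$. As $E\Lambda=1$, contiguity transfers the expansion to the alternative.

Any test $\phi$ satisfies $E_0\phi LR_T\le k_\alpha E_0\phi+E_0(LR_T-k_\alpha)_+$. The exponential test achieves equality in the limit. ∎

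## Appendix C. Lemmas

Lemmas C.1–C.3 are in the setting of Theorem 2.1.

**Lemma C.1.** *There are variables $1\le\eta_k\lesssim1$ such that*
$$
\tilde G_{kl}=\sqrt\beta\,H_{k-l}\sum_{i=1}^5\xi_k^i\zeta_l^i\quad(k\neq l),\qquad|\xi_k^i|,|\zeta_k^i|\le\eta_k.\tag{C.1}
$$
*For a ball $B$ of radius $R\in[1,p]$, $P(\sum_B\eta_k^{14}>CR)=O(R^{-j})$ for every $j$. For $2\le s<q\le300$, $\|\Delta v\|_s\le\sqrt\beta\,\mathcal D\|v\|_q$ for all $v$, where $(E\mathcal D^j)^{1/j}\le Cj$ whenever $j\ge(1/s-1/q)^{-1}$.*

*Proof.* Let $\mathcal S$ be the cyclic shift on $\mathbb C^p$. Put $w_j=\Delta_{p,j-1}-\Delta_{0,j-1}$ for $1\le j\le p$, and $w_*=\Delta_{pp}-\Delta_{00}-2w_1$. Comparing entries shows that
$$
\mathcal SG\mathcal S'-G=\iota_1w'+w\iota_1'+w_*\iota_1\iota_1'+n^{-1}(z_{n+1}z_{n+1}'-z_1z_1').
$$
In Fourier coordinates the left side is $(e^{i\theta_{k-l}}-1)\tilde G_{kl}$. This gives (C.1) with
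$$
\eta_k=1+\beta^{-1/2}\{|w(\theta_k)|+|w_*|\}+|\tilde z_{1,k}|+|\tilde z_{n+1,k}|.
$$
The variables $w(\theta_k)$, $w_*$ and $\tilde G_{kk}-1$ are centered quadratic forms with Frobenius norms $O(\sqrt\beta)$. Thus (F1), (F2) and Hölder's inequality give $\eta_k\lesssim1$ and the bound on $\Delta$.

The $\ell^{14}(B)$ norm of each summand of $\eta$ has mean $O(R^{1/14})$. By (F2), it suffices to show that its gradient is $\lesssim R^{1/30}$. This is immediate except for the term in $w(\theta_k)$.

By duality, the gradient of that term is bounded by four terms of the form $n^{-1/2}\sup_v|v*Y|$. Here $Y$ is a stretch of $\nu$ of length at most $2n$, possibly reversed. The vector $v$ has unit length, and $\tilde v$ is supported in a ball $B(k_0,R)$.

With $s_k$ as defined below, $\sum_ks_k(v)^2\le C$, and $s_k(v)\le C\sqrt R/|k-k_0|$ outside $B(k_0,2R)$. Let $Y_k\lesssim1$ be the average of $|Y(\theta)|^2/n$ over $|\theta-\theta_k|\le\pi/p$. Then
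$$
n^{-1}|v*Y|^2\le C\max_{B(k_0,2R)}Y_k+C\sum_{|k-k_0|>2R}\frac{R\,Y_k}{|k-k_0|^2}\lesssim R^{1/15}.\qquad∎
$$

The next lemma recovers the size of $v$ near one frequency from a band-pass filtering of $Xv$. Put $\langle\theta\rangle_k=1+p|\theta-\theta_k|$ and
$$
s_k(v)=p^{-1/2}\max_{|\theta-\theta_k|\le\pi/p}|v(\theta)|,\qquad S_k(v)=p^{-1/2}\sup_\theta\langle\theta\rangle_k^{-3}|v(\theta)|.
$$
Then $S_k\le C\sum_l(1+|k-l|)^{-3}s_l$.

Let $A$ and then $d_0$ be large constants. For $d_0\le d\le p$ set
$$
b=\lceil Ap/d\rceil,\qquad N=\lfloor n/(2b)\rfloor,\qquad t_i=n-(i-1)b .
$$
Let $D_k(\theta)=b^{-1}\sum_{j=0}^{b-1}e^{ij(\theta-\theta_k)}$, and let $\varphi_k$ be the filter with transform $D_k^{d+5}$. Define
$$
\mathcal E_{k,d}(v)^2=N^{-1}\sum_{i=1}^N|(\varphi_k*Xv)_{t_i}|^2,\qquad
\lambda_{k,d}=\inf\{\mathcal E_{k,d}(v):S_k(v)\le1,\ s_k(v)\ge e^{-d}\}.
$$
Call $(k,d)$ *bad* if $\lambda_{k,d}\le e^{-4d}$. If it is not bad, homogeneity gives
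$$
s_k(v)\le e^{5d}\mathcal E_{k,d}(v)+e^{-d}S_k(v)\quad\text{for all }v\in\mathbb C^p.\tag{C.2}
$$

**Lemma C.2.** *For small $\beta_0$:*

*(a) $\sum_k\mathcal E_{k,d}(v)^2\le Cd^2v^*Gv$;*

*(b) the vector $(\lambda_{k,d})_k$ is a $Cd^5$-Lipschitz function of $\nu$;*

*(c) $P(\lambda_{k,d}\le2e^{-4d})\le e^{-d^2}$.*

*Proof.* The sequence $g=\varphi_k*v$ is supported in $[1,2db]$, and $2db\le4Ap\le n/2$. Hence $(\varphi_k*Xv)_{t_i}=(g*\nu)_{t_i}$.

(a) The coefficients of $\varphi_k$ are at most $1/b$ in modulus. Each residue modulo $p$ occurs at most $4A+1$ times in its support. Parseval's identity in $k$ therefore gives
$$
\sum_k|(\varphi_k*Xv)_t|^2\le Cpb^{-2}\sum_{0\le j<2db}|(Xv)_{t-j}|^2 .
$$
Average this over $t=t_i$.

(b) Let $\nu^{(i)}$ be $\nu$ restricted to $[t_i-2db,t_i)$, and put
$$
\mathcal Y_k(\nu)^2=N^{-1}\sum_i\int\langle\theta\rangle_k^{-2}|\nu^{(i)}(\theta)|^2d\theta .
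$$
Then $\mathcal Y_k$ is a seminorm, $E\mathcal Y_k^2\le C$ and $\sum_k\mathcal Y_k(\nu)^2\le C|\nu|^2$.

Since $|D_k|^5\le Cd^5\langle\theta\rangle_k^{-5}$, the Cauchy–Schwarz inequality shows that
$$
|D_k^d\,v|\le\epsilon\sqrt p\,\langle\theta\rangle_k^3\ \text{ for all }\theta\quad\Longrightarrow\quad\mathcal E_{k,d}(v)\le C\epsilon d^5\mathcal Y_k(\nu).\tag{$*$}
$$
Apply this with $\epsilon=1$ to a difference of two error sequences. This proves (b).

(c) *A fixed vector.* If a real sequence $g$ is supported on $Lb$ consecutive integers, then
$$
P\Big\{N^{-1}\sum_{i=1}^N(g*\nu)_{t_i}^2\le x^2\Big\}\le(C2^Lx/|g|)^N.\tag{C.3}
$$
Indeed, the sampled variables have the covariances of a moving average of order below $L$ with variance $|g|^2$. In its Wold factorization all zeros lie on or outside the unit circle. The ratios of the coefficients to the leading one are thus bounded by binomial coefficients, so the one-step prediction variance is at least $4^{-L}|g|^2$. The covariance determinant is then at least $(4^{-L}|g|^2)^N$.

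An $N$-dimensional orthogonal projection of independent variables with bounded densities has density at most $C^N$ (Rudelson and Vershynin, 2015, Theorem 1.1). This proves (C.3).

Now let $s_k(v)\ge e^{-d}$. For large $d_0$, $|\varphi_k|\ge1/2$ on $|\theta-\theta_k|\le\pi/p$, so $|\varphi_k*v|\ge e^{-d}/(4\sqrt A)$. Apply (C.3) with $L=2d$ to the larger of the real and imaginary parts. For large $d_0$ this gives
$$
P\{\mathcal E_{k,d}(v)\le3e^{-4d}\}\le e^{-dN}.
$$

*A net.* On $\mathbb C^p$, differentiation in $\theta$ is convolution with a kernel bounded by $Cp^2(1+p|\theta|)^{-5}$. Hence the $j$th derivative satisfies $S_k(v^{(j)})\le(C_1p)^jS_k(v)$, with $C_1$ absolute.

The set defining $\lambda_{k,d}$ therefore contains a net of at most $e^{17d^2}$ points that approximates each of the numbers $v^{(j)}(\theta_k)/\{\sqrt p(C_1p)^j\}$, $j<d$, within $e^{-8d}$. Let $w$ be the difference between a vector and its net point. Taylor's formula and $|D_k|\le\min\{1,\pi d/(Ap|\theta-\theta_k|)\}$ give
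$$
|D_k^d\,w|\le\sqrt p\,\big\{e^{-8d}e^{\pi C_1d/A}+2(e\pi C_1/A)^d\langle\theta\rangle_k^3\big\}.
$$
Take $A=e^8\pi C_1$, so that $(*)$ applies with $\epsilon=3e^{-7d}$. Then $\mathcal E_{k,d}(w)\le e^{-4d}$ unless $\mathcal Y_k>e^d$. By (F2), the latter event has probability at most $\exp(-e^{2d}/C)$.

For small $\beta_0$ we have $N\ge19d$. A union bound over the net proves (c). ∎

**Lemma C.3.** *Call a ball $B$ of radius $R\in[1,p]$ good if*
$$
\Big(\sum_{k\in B}\eta_k|\tilde v_k|\Big)^2\le C_2R\,v^*Gv\quad\text{for all }v\in\mathbb C^p.
$$
*There is a constant $C_2$, independent of $\beta$, such that $P(B\text{ is not good})=O(R^{-j})$ for every $j$.*

*Proof.* Let $d_k$ be the least integer $d\in[d_0+\log\eta_k,\,p]$ for which $(k,d)$ is not bad, and $\infty$ if there is none. Let $k_0$ be the center of $B$, and put $\omega_k=(1+|k-k_0|/R)^{-1}$.

Multiply (C.2) at $d=d_k$ by $\omega_k\eta_k$ and sum over $k$. We have $\eta_ke^{-d_k}\le e^{-d_0}$ and $\omega_k\le\omega_l(1+|k-l|)$, so the terms in $S_k$ can be absorbed on the left. By Lemma C.2(a), $\sum_ke^{-2d_k}\mathcal E_{k,d_k}(v)^2\le Cv^*Gv$. Therefore
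$$
\Big(\sum_k\omega_k\eta_ks_k(v)\Big)^2\le C\Big(\sum_k\omega_k^2e^{14d_k}\Big)v^*Gv .
$$

Summing over dyadic enlargements of $B$, it is enough to show that $\sum_Be^{14d_k}\le CR$ outside an event of probability $O(R^{-j})$. For finite $d_k$,
$$
e^{14d_k}\le C\eta_k^{14}+\sum_de^{14(d+1)}1\{(k,d)\text{ is bad}\}.
$$
Lemma C.1 handles the first term. Lemma C.2(c) and a union bound exclude all bad pairs with $d>(\log R)^{2/3}$, and then every $d_k$ in $B$ is finite.

For smaller $d$, the number of bad pairs is at most $F^2$, where
$$
F^2=\sum_{k\in B}(2-e^{4d}\lambda_{k,d})_+^2 .
$$
By Lemma C.2, $EF^2\le CRe^{-d^2}$, and $F$ has Lipschitz constant $Cd^5e^{4d}=R^{o(1)}$. Concentration gives $F^2\le CRe^{-d^2}+\sqrt R$ with the required probability. Summing over $d$ completes the proof. ∎

**Lemma C.4.** *Let $U_k$ and $\bar U_k$ belong to windows of lengths $n$ and $\bar n$, proportional to $T$, with $m$ common dates.*

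*(a) Suppose that $\kappa>0$ and the endpoints divided by $T$ converge. Then $EU_k/T$, $\operatorname{cov}(U_k,\bar U_l)/T$ and $\operatorname{cov}(U_k,\sum\nu_t^2)/T$ converge, to limits that involve $f$ only through $\mu_4$.*

*(b) $EU_0=p$ and $\operatorname{cov}(U_0,\bar U_0)=2pm^2/(n\bar n)+O(p\beta)$.*

*(c) For Gaussian errors, up to $O(p\beta^2+1)$, $EU_1=2p^2/n$, $EU_2=3p^2/(2n)$, and*
$$
\operatorname{cov}(U_0,\bar U_0)=\frac{2m^2p+12mp^2}{n\bar n},\qquad
\operatorname{cov}(U_0,\bar U_1)=\frac{4(m\bar n+3m^2)p^2}{n\bar n^2},
$$
$$
\operatorname{cov}(U_1,\bar U_1)=\frac{2(mn\bar n+2m^3)p^2}{(n\bar n)^2},\qquad
\operatorname{cov}(U_0,\bar U_2)=\frac{6m^2p^2}{n\bar n^2}.
$$

*Proof.* With $j_0=j_{k+2}=0$, and summing over dates in the window and lags in $[1,p]$,
$$
n^{k+1}U_k=\sum\prod_{i=0}^{k+1}\big(\nu_{t_i-j_i}\nu_{t_i-j_{i+1}}-1\{j_i=j_{i+1}\}\big).
$$
Call this product a chain, its factors edges, and the differences $j_{i+1}-j_i$ their steps. The steps of a chain sum to zero. The sum $\sum(\nu_t^2-1)$ corresponds to a chain with one edge.

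Expand the covariance of two chains with $L$ edges in total into cumulants. This is a sum over partitions of the $2L$ ends into even blocks. No block consists of the two ends of one edge, and some block meets both chains. Each partition is weighted by the number of index choices that make the dates equal within every block.

(a) The block dates determine all indices. Partitions with at most $L-2$ blocks thus contribute $O(T^{L-2})$, which is negligible. The remaining partitions are pairings or have a single block of size four.

For a pairing, the zero-sum condition on one chain is a nontrivial equation in the block dates. In both cases we are therefore counting the points of a lattice of dimension at most $L-1$ in a polytope of scale $T$. The count divided by $T^{L-1}$ converges. Means are treated in the same way.

(b) View the blocks as vertices. If the four edges form two components, each component is an edge from one chain matched with an edge from the other. These partitions give exactly $2m^2p$. If the graph is connected, one date and the two lags determine everything, which gives $O(Tp^2)$.

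(c) Only pairings occur, and they arrange the edges in cycles. Each cycle forces a signed sum of steps to vanish. Its number of free dates is the length of the intersection of its windows, up to $O(p)$.

With $c$ cycles, $L-c-1$ lags remain free if the cycles can be oriented forward along the first chain and uniformly forward or uniformly backward along the second. Otherwise fewer remain, and the normalized contribution is $O(1)$. The two directions contribute equally, and $s$ oriented edges form $(s-1)!$ cycles.

For $(U_0,\bar U_0)$, the four-cycles thus give $2\cdot3!\,mp^2$. In the other cases only the largest $c$ matters. We list the lag volumes for one direction, in units of $p^2$.

- **$(U_0,\bar U_1)$**, with steps $(j,-j)$ and $(k,l-k,-l)$. There is one two-cycle and one three-cycle. The internal two-cycle $k=l$ has volume $1$. The mixed two-cycles $j=k$, $j=l$, $k=j+l$ and $l=j+k$ have volumes $1,1,\frac12,\frac12$.
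- **$(U_1,\bar U_1)$**, with three two-cycles. Pairing the outer edges within each chain has volume $1$. The three feasible fully mixed matchings have volumes $1,\frac12,\frac12$.
- **$(U_0,\bar U_2)$**, with three two-cycles. The internal pair in $\bar U_2$ is $\{0,3\}$, $\{1,2\}$, $\{0,2\}$ or $\{1,3\}$, with volumes $1,1,\frac12,\frac12$.

For the means, $U_1$ has two oriented three-cycles, each of volume $1$. In $U_2$ the matchings $\{0,3\}\{1,2\}$ and $\{0,2\}\{1,3\}$ have volumes $1$ and $\frac12$. Multiplying by the numbers of dates gives the formulas. ∎

**Lemma C.5.** *Under Assumptions 1 and 3, for a window of length $n$ proportional to $T$:*

*(a) $EQ/n$ and $Eu_p$ differ from their Gaussian values by $O(n^{-1+\epsilon})$, for every $\epsilon>0$;*

*(b) $nu_p^2\lesssim\sqrt p\,n^{-1/40}$.*

*Proof.* (a) Replace $\nu_t$ by $g_t$ one date at a time. Theorem 2.1 covers all the intermediate laws. A unit change in $\nu_t$ moves $X_+/\sqrt n$ by at most $n^{-1/2}$ in operator norm.

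Outside an event of probability smaller than any power of $n$, the matrices with $\nu_t=0$ satisfy $\|G_+\|+\|G^{-1}\|\le n^\epsilon$. The fourth derivatives of $Q/n$ and $u_p$ in $\nu_t$ are then $O(n^{-2+C\epsilon})$ for $|\nu_t|\le n^\epsilon$. The exceptional events are negligible by Theorem 2.1(i). Since the first three moments match, Taylor's formula proves (a).

(b) By (B.1), $|\nabla u_p|\lesssim n^{-1/2}$. In view of (F2) and (a), it remains to bound $Eu_p$ for Gaussian errors.

Suppose first that $p\le n^{7/9}$. Write $u=r-\Delta r+\Delta^2u$. Then $Er_p=0$, $E(\Delta r)_p=O(1/n)$ and $|\Delta^2u|\lesssim\beta^{3/2}$. This suffices, because $n\beta^3\le\sqrt p\,n^{-1/18}$.

For larger $p$, put $v=\Gamma\iota_p$ and $w=Xv$. The relations $X'w=\iota_p$ and $X'e=0$ give the identity
$$
pu_p=\sum_tt\,\nu_t\,(w\star a-e\star v)_t .
$$
Integrate by parts in $\nu_t$, using (B.4) and
$$
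dv=-X^\dagger X_\delta v-\Gamma X_\delta'w,\qquad dw=MX_\delta v-X^{\dagger\prime}X_\delta'w .
$$
The terms in $M$ and $\Gamma$ cancel, leaving
$$
pEu_p=-2E\sum_{j,s}X^\dagger_{js}\sum_tt\,(w_{t+j}a_{s-t}-e_{t+j}v_{s-t})
=-2E\sum_{j,s}X^\dagger_{js}\,(F^1_{j+s}-jF^0_{j+s}).
$$
Here $F^0=w*a-e*v$, and $F^1$ is the same expression with $w_t,e_t$ replaced by $tw_t,te_t$. Theorem 2.1, (F1) and Bernstein's inequality give
$$
n\|F^0\|_\infty+\|F^1\|_\infty\lesssim n^{1/2+1/100}.
$$

Extend all matrices by zero to $\mathbb Z^2$. The displacement $(X_{sj}-X_{s-1,j-1})$ has rank at most four. Bounded displacement rank is preserved by products and inverses, so it also holds for $X^\dagger$.

Let $P$ be $X^\dagger$ restricted to the rows $j\ge j_0$, and put $P(\theta)=\sum_{j,s}P_{js}e^{i(j+s)\theta}$. The singular value decomposition of its displacement gives
$$
\int|1-e^{2i\theta}|\,|P(\theta)|\,d\theta\le C\|X^\dagger\| .
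$$
We also have $|P(\theta)|\le\sqrt{np}\,\|X^\dagger\|$. Splitting the integral at $|1-e^{2i\theta}|=(np)^{-1/4}$ yields
$$
\int|P(\theta)|\,d\theta\le C(np)^{1/4}\|X^\dagger\|=C\beta^{1/4}\|G^{-1}\|^{1/2}.
$$

Write $j=\sum_{j_0\le p}1\{j\ge j_0\}$ and apply Parseval's identity. With Theorem 2.1(i), this gives $n(Eu_p)^2\le C\beta^{-3/2}n^{1/40}$. For $p\ge n^{7/9}$ we have $\beta^{-3/2}\le\sqrt p\,n^{-1/18}$, which proves (b). ∎
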